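# Optimal Portfolios Without Expected Utility: The Multiplier Rule in Incomplete Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Pliska characterized the optimal terminal wealth in a semimartingale market by a multiplier, assuming a concave expected utility that is finite and continuous on $L^1$. This paper proves a necessary and sufficient condition of the same kind without expected utility and without that continuity hypothesis. The objective is a monotone functional of the conditional distribution of wealth, subject to a weak form of concavity, a tail condition, and a feasibility condition. Rank-dependent utility qualifies, with a concave utility function and arbitrary probability weights. The multiplier is a state price density together with a charge on the worst outcome.

For risk averse investors the rule holds in every market with an equivalent martingale measure. For other investors it holds when the last move of prices is predictable and is not a jump, and some continuous portfolio keeps moving until then. Here the conditioning information must arrive before the last move; alternatively, the objective may depend on the whole state, if it is lower semicontinuous and no information arrives at or after that move. For continuous prices that are almost surely nonconstant, predictability of the last move is also necessary if the rule is to hold for all such law-invariant objectives under all equivalent beliefs.

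## 1. Introduction

Two bodies of work describe optimal portfolios by means of state prices. The first keeps expected utility and allows a general market. Pliska (1984, Thms. (4) and (10)) showed that an attainable wealth $X_0$ maximizes a concave, state dependent expected utility if and only if $X_0(\omega)$ maximizes $u(x,\omega)-xY_0(\omega)$ for some bounded $Y_0$ orthogonal to the attainable wealths. For necessity he assumed that expected utility is finite and continuous on an $L^1$ space.

That hypothesis has since been removed in many settings, notably by Kramkov and Schachermayer (1999), Schachermayer (2001), Cvitanić, Schachermayer, and Wang (2001), Biagini and Frittelli (2008), Mostovyi (2015), and Biagini and Černý (2020). Bichuch and Sturm (2014) treated certain nonconcave utilities when the dual optimizer has no atoms.

The second body of work allows general preferences over distributions and restricts the market. Following Dybvig (1988), Jin and Zhou (2008), He and Zhou (2011), Xia and Zhou (2016), and Xu (2016) take the quantile function of wealth as the unknown. Bernard et al. (2015) add state dependence. The method needs one pricing kernel known in advance, so the market is complete or has deterministic coefficients.

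The closest result for general incomplete markets is due to Bernard and Sturm (2022). They relate optimal wealths to pricing kernels when prices are locally bounded and preferences are upper semicontinuous and favor diversification. This excludes the inverse S-shaped probability weights for which the quantile method is mostly used. Rásonyi and Rodríguez-Villarreal (2015) allow such weights in some incomplete diffusion models, but their subject is existence.

This paper gives a multiplier rule that is necessary and sufficient when the market is incomplete and the objective is not an expected utility. The objective need not be concave as a function of wealth. Wealth may be unbounded in both directions, and nothing is assumed about the risk premium. The rule contains both of Pliska's theorems. For continuous, almost surely nonconstant prices and law-invariant objectives, the markets in which it always holds are identified exactly.

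The argument has two parts. First, the objective is relaxed by letting the investor add fair lotteries to terminal wealth. The relaxed problem is concave, and its finitely additive multiplier is shown to have an explicit form. Second, trading just before the last price move is shown to do as well as those lotteries.

Several ingredients are borrowed. The use of finitely additive multipliers follows Cvitanić, Schachermayer, and Wang (2001). A term in the essential infimum is familiar from law-invariant risk measures (Kusuoka, 2001; Jouini, Schachermayer, and Touzi, 2006). Requiring a multiplier to price only wealths of finite utility is the effective completion of Biagini and Černý (2020). Accelerated betting comes from Dudley (1977) and Émery, Stricker, and Yan (1983); see also Bichuch and Sturm (2014, Sec. 3.2). The bets are paired as in the inverse transform coupling of Jourdain and Margheriti (2020).

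Section 2 sets up the problem. Section 3 states the rule and constructs the multiplier, and Section 4 constructs the trading strategies. Section 5 proves the converse for continuous prices. An example is worked out in Section 6, and Section 7 records what is left open.

## 2. Formulation and Preliminaries

Let $(\Omega,\mathcal F,P)$ carry a filtration $(\mathcal F_t)_{0\le t\le T}$ satisfying the usual conditions, with $\mathcal F_0$ trivial and $\mathcal F_T=\mathcal F$. The discounted price process $Z$ is a vector martingale under a reference measure $Q\sim P$. Expectations are under $P$ unless marked otherwise.

A *gains process* is a stochastic integral $V=\int H\,dZ$ with $V_0=0$. As in Pliska (1984), initial wealth is normalized to zero, and $\mathcal C$ is the set of terminal values of gains processes that are $Q$-martingales. Let $\hat{\mathcal C}$ be the corresponding set for $Q$-supermartingales. A gains process that is locally bounded below is a $Q$-local martingale (Ansel and Stricker, 1994), so $\hat{\mathcal C}$ admits every strategy with a finite credit line.

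The set $\mathcal K$ of *attainable wealths* may be either $\mathcal C$ or $\hat{\mathcal C}$. Both are convex cones.

Fix a $\sigma$-field $\mathcal G\subset\mathcal F$, representing the part of the state on which preferences depend. Write $E_{\mathcal G}$ and $P_{\mathcal G}$ for conditioning on it. Let $\mathcal Q$ be the set of real functions $q(p,\omega)$ that are nondecreasing and left continuous in $p\in(0,1)$, are $\mathcal G$-measurable in $\omega$, and satisfy $\int_0^1q^-dp<\infty$ a.s.

If $E_{\mathcal G}X^-<\infty$ a.s., the conditional quantile function $q_X$ of $X$ belongs to $\mathcal Q$, and $X$ will often be written in its place. The conditional essential infimum of any $X$ is denoted $\underline X$.

Write $q\succeq r$ for conditional second order dominance:
$$\int_0^1(z-q)^+dp\le\int_0^1(z-r)^+dp\quad\text{for all real }z,\ \text{a.s.}$$
Equivalently, $\int_0^pq\ge\int_0^pr$ for all $p$. Two standard properties will be used.

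* If $X\succeq q$, $X'\succeq r$, and $0<\theta<1$, then $\theta X+(1-\theta)X'\succeq\theta q+(1-\theta)r$. This is because $\int_0^pq_X$ is concave in $X$.
* If $X\succeq r$ and $r\le k$ for a constant $k$, then $X\wedge k\succeq r$.

So will the elementary inequality
$$(z-2\delta-x)^++\delta1_{\{x\le z-\delta\}}\le(z-x)^+,\qquad\delta>0.\tag{1}$$

The objective is a map $U:\mathcal Q\to[-\infty,\infty]$. Set $U(X)=U(q_X)$ if $E_{\mathcal G}X^-<\infty$ a.s., and $U(X)=-\infty$ otherwise. A wealth $X_0\in\mathcal K$ is *optimal* if it maximizes $U$ over $\mathcal K$.

**(2) Assumption.**

(i) If $q\ge r$, then $U(q)\ge U(r)$.

(ii) If $U(q)>a$ and $U(r)>b$ for real $a,b$, and $0<\theta<1$, there is $q'\in\mathcal Q$ with $\theta q+(1-\theta)r\succeq q'$ and $U(q')>\theta a+(1-\theta)b$.

(iii) If $U(r)>-\infty$ and bounded $\mathcal G$-measurable variables $n_j$ increase a.s. to $\infty$, then $U(q\wedge(r+n_j))\to U(q)$ for every $q\in\mathcal Q$.

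(iv) $U(c)>-\infty$ for some constant $c<0$.

Part (ii) holds if $U$ is concave in the quantile function. It also holds if $U$ is concave under mixtures of distributions, since the average of two quantile functions dominates the corresponding mixture.

For example, let $\mathcal G$ be trivial and consider the rank-dependent utility
$$U(q)=\int_0^1\tilde u(q(p))\,w(dp),$$
read as $-\infty$ when the negative part diverges. Here $w$ is any probability measure on $(0,1)$, and $\tilde u:\mathbb R\to[-\infty,\infty)$ is concave, nondecreasing, and finite at some $c<0$. Then (2) holds, with (iii) following from monotone convergence. It still holds if $U$ is set to $-\infty$ unless $q(p_0)\ge z_0$, where $z_0<0$. Thus solvency and value-at-risk constraints are allowed.

The condition on the market is the following.

**(3) Condition.** There are stopping times $\rho_n<L\le T$ with $\rho_n\uparrow L$ such that, almost surely,

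(i) $Z_t=Z_{L-}$ for $t\ge L$, and

(ii) a fixed continuous gains process $R$ is nonconstant on every interval $[t,L]$, $t<L$.

It holds with $L=T$ if prices do not jump at $T$ and one security has a continuous price with positive volatility. The other securities may jump, and the filtration may carry any amount of unhedgeable risk.

Finally, $\Gamma_n$ converges *stably* to a probability kernel $\nu(\omega,dx)$ if $E[1_Af(\Gamma_n)]\to E[1_A\int f\,d\nu]$ for all $A\in\mathcal F$ and bounded continuous $f$. A uniformly bounded sequence has a stably convergent subsequence. Stable convergence implies joint convergence in law with any fixed random variable (Aldous and Eagleson, 1978).

## 3. Main Results

A *price* is a functional
$$\pi(X)=\lim_{j\to\infty}E\big[Y\,(X\vee-j)+s\,(\underline X\vee-j)\big]\in[-\infty,\infty],\tag{4}$$
where $Y$ and $s$ are nonnegative and integrable and $s$ is $\mathcal G$-measurable. For bounded $X$ this is $E[YX+s\underline X]$. Put
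$$\mathcal K_U=\{X\in\mathcal K:\ U(X+k)>-\infty\text{ for some constant }k\ge 0\}.$$
Under (2) this set contains every attainable wealth that is bounded below.

Sufficiency requires no assumptions.

**(5) Theorem.** *Let $X_0\in\mathcal K$ with $U(X_0)$ finite. Suppose there is a price $\pi$ with $\pi(X_0)$ finite and*
$$\pi(X)\le\pi(X_0)\quad\text{for all }X\in\mathcal K_U,\tag{6}$$
$$U(X)\le U(X_0)+\pi(X)-\pi(X_0)\quad\text{for all random variables }X.\tag{7}$$
*Then $X_0$ is optimal.*

*Proof.* If $X\in\mathcal K$ and $U(X)>-\infty$, then $X\in\mathcal K_U$. Combine (6) and (7). ∎

Such a $\pi$ will be called a *multiplier* for $X_0$. The principal result is that one exists.

**(8) Theorem.** *Suppose Assumption (2) holds, together with one of the following.*

*(A) The investor is risk averse: $q\succeq r$ implies $U(q)\ge U(r)$.*

*(B) Condition (3) holds, and $\mathcal G\subset\mathcal F_\sigma$ for a stopping time $\sigma<L$. In particular, $\mathcal G$ may be trivial.*

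*(C) Condition (3) holds and $\mathcal G=\mathcal F=\mathcal F_{L-}$. Moreover, $U(X+d)\le\liminf U(X+\Gamma_n)$ for every $X$ whenever uniformly bounded $\Gamma_n$ converge stably to a kernel with quantile function $d$.*

*Then a wealth $X_0\in\mathcal K$ with $U(X_0)$ finite is optimal if and only if it has a multiplier.*

*Remark.* By scaling, (6) gives $\pi(X)\le0$ for every attainable $X$ that is bounded below. If $s=0$, $EY>0$, and $Z$ is locally bounded, it follows that $Y/EY$ is the density of a local martingale measure.

The proof uses the *relaxed objective*
$$\bar U(X)=\sup\{U(r):\ r\in\mathcal Q,\ X\succeq r+\varepsilon\text{ for some constant }\varepsilon>0\},$$
which is $-\infty$ unless $E_{\mathcal G}X^-<\infty$ a.s. It is monotone for $\succeq$ and concave by (2ii), and $U(X)\le\bar U(X+\varepsilon)$.

By (2iii) and (2iv), the supremum may be restricted to $r$ bounded above by a constant. Consequently $\bar U(X\wedge l)\uparrow\bar U(X)$ as $l\to\infty$.

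**(9) Proposition.** *Let (2) hold. Suppose $\bar U\le v<\infty$ on a convex set $\mathcal K'$ with $\mathcal K_U\subset\mathcal K'\subset\mathcal K$. Then there is a price $\pi$ such that*
$$t+\pi(X)\le v+\pi(X')\tag{10}$$
*for every $X\in\mathcal K_U$, every random variable $X'$, and every real $t<\bar U(X')$.*

*Proof. Step 1: separation.* For $B\in L^\infty$ set $\varphi(B)=\sup_{X\in\mathcal K'}\bar U(X+B)$. This function is concave and nondecreasing. Also $\varphi(0)\le v$, and $\varphi(B)\ge U(c)$ when $\|B\|_\infty\le|c|/2$. Hence $\varphi$ is continuous at $0$ and has there a positive supergradient $m\in(L^\infty)^*$:
$$\bar U(X+B)\le v+m(B),\qquad X\in\mathcal K',\ B\in L^\infty.\tag{11}$$

The restriction of $m$ to $\mathcal G$ is countably additive. To see this, take $A_j\uparrow\Omega$ in $\mathcal G$ and $\lambda>0$. Part (2iii), with $n_j=j1_{A_j}-\lambda1_{A_j^c}$, gives $U(c-\lambda1_{A_j^c})\to U(c)$. By (11),
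$$U(c-\lambda1_{A_j^c})\le v-\lambda m(1_{A_j^c}).$$
Thus $\lim_j m(1_{A_j^c})\le(v-U(c))/\lambda$ for every $\lambda$, and the limit is zero.

By Yosida and Hewitt (1952), $m(B)=E[YB]+m'(B)$, where $Y\ge0$ is integrable and $m'\ge0$. Moreover there are decreasing events $N_j$ with $P(N_j)\to0$ and $m'(1_{N_j^c})=0$. Since $m'\le m$, its restriction to $\mathcal G$ has a density $s$. Define $\pi$ by (4). Then $\pi\le m$ on $L^\infty$.

The next two steps share an observation. Let $B$ be bounded, $\varepsilon>0$, and $W_j\uparrow B$ with $E_{\mathcal G}W_1^-<\infty$. The events
$$A_j=\{E_{\mathcal G}(B-W_j)\le\varepsilon P_{\mathcal G}(B\le\underline B+\varepsilon)\}$$
belong to $\mathcal G$ and increase to $\Omega$. By (1),
$$E_{\mathcal G}(z-2\varepsilon-W_j)^+\le E_{\mathcal G}(z-B)^+\quad\text{on }A_j\cap\{z\ge\underline B+2\varepsilon\}.\tag{12}$$

*Step 2: unbounded attainable wealths.* The claim is that
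$$t+\pi(X)\le v+m(B)\qquad\text{if }X\in\mathcal K_U,\ B\in L^\infty,\ t<\bar U(B).\tag{13}$$
Choose $r$ with $B\succeq r$ and $U(r)>t$. Put $b=\|B\|_\infty$ and $W_j=B-(X+j)^-$, and let $n_j=j1_{A_j}-b1_{A_j^c}$. Then
$$W_j+2\varepsilon\succeq r_j:=r\wedge(q_X+j-b)\wedge(c+n_j).$$
There are three cases to check.

* On $A_j$, for $z\ge\underline B+2\varepsilon$, use (12) and $B\succeq r$.
* On $A_j$, for $z<\underline B+2\varepsilon$, use $(z-2\varepsilon-W_j)^+\le(z-X-j+b)^+$.
* Off $A_j$, use $W_j\ge(-b)\wedge(X+j-b)$.

For $i\le j$ one has $r_j\ge r\wedge(q_X+i-b)\wedge(c+n_j)$. Applying (2iii) as $j\to\infty$ and then as $i\to\infty$ shows that $U(r_j)>t$ for large $j$. For such $j$, $\bar U(W_j+3\varepsilon)>t$.

Let $X_{j,l}=(X\vee-j)\wedge l$. Since $X+B-X_{j,l}\ge W_j$, inequality (11) and $\pi\le m$ give
$$t\le v+m(B)+3\varepsilon m(1)-\pi(X_{j,l}).$$
Let $l\to\infty$, use $\pi(X\vee-j)\ge\pi(X)$, and let $\varepsilon\to0$. This proves (13).

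*Step 3: replacing $m$ by $\pi$.* Now take $W_j=B-(B-\underline B)1_{N_j}$, with the corresponding events $A_j$. The left side of (12) vanishes for $z<\underline B+2\varepsilon$. Therefore
$$B_j:=B+2\varepsilon-(B-\underline B)1_{N_j\cap A_j}\succeq B,$$
and (13) applies to $B_j$ with the same $t$. Since $P(N_j)\to0$ and $m'(1_{A_j^c})\to0$,
$$m(B_j)\to m(B)+2\varepsilon m(1)-m'(B-\underline B)=\pi(B)+2\varepsilon m(1).$$
Letting $\varepsilon\to0$ proves (10) for bounded $X'$.

*Step 4: general $X'$.* Choose $l$ with $t<\bar U(X'\wedge l)$, and apply Step 3 to $(X'\vee-j)\wedge l$. This gives $t+\pi(X)\le v+\pi(X'\vee-j)$. Let $j\to\infty$. ∎

*Proof of Theorem (8).* Sufficiency is Theorem (5). Let $X_0$ be optimal and $v=U(X_0)$. The hypothesis of Proposition (9) holds in each case.

* Under (A), $\bar U\le U$, so take $\mathcal K'=\mathcal K$.
* Under (B), Lemma (15) below shows that $\bar U\le v$ on $\mathcal K'=\mathcal K$.
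* Under (C), Lemma (17) below permits $\mathcal K'=\mathcal K_U$.

Because $U(X')\le\bar U(X'+\varepsilon)$ and $\pi(X'+\varepsilon)=\pi(X')+\varepsilon\pi(1)$, inequality (10) also holds for real $t<U(X')$. Taking $X'=0$ gives $\pi(X_0)<\infty$. Taking $X'=X_0$ gives (6), and in particular $\pi(X_0)\ge\pi(0)=0$. Taking $X=X_0$ gives (7). ∎

Pliska's characterization is a special case of (A).

**(14) Corollary** (Pliska, 1984). *Let $u(x,\omega)$ be real valued, measurable in $\omega$, and concave and nondecreasing in $x$. Suppose $E_Q[u(X)]$ is finite for all $X\in L^1(Q)$. Then $X_0\in\mathcal C$ maximizes this functional over $\mathcal C$ if and only if there is a bounded $Y_0$ such that $E_Q[Y_0X]=0$ on $\mathcal C$ and $X_0(\omega)$ maximizes $u(x,\omega)-xY_0(\omega)$ a.s.*

*Proof.* Sufficiency follows by integration. For necessity take $\mathcal G=\mathcal F$. Set $U(q)=E_Q[u(q(0+))]$ if $q(0+)^-\in L^1(Q)$, and $U(q)=-\infty$ otherwise. Then (2) and (A) hold, with (2iii) following from monotone convergence.

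Here $\underline X=X$, so put $Y_0=(Y+s)\,dP/dQ$. Applying (7) to $-|X|$ shows that $E_Q[Y_0|X|]<\infty$ for all $X\in L^1(Q)$. Hence $Y_0$ is bounded. By (6) it annihilates the subspace $\mathcal K_U=\mathcal C$. The pointwise statement follows from (7) with $X=x1_A+X_01_{A^c}$, for rational $x$ and $A\in\mathcal F$. ∎

## 4. The Case of a Predictable Last Move

Under Condition (3), any positive amount of spare cash converts second order dominance into first order dominance. The conversion is exact, including in the lower tail. This is why case (B) needs no semicontinuity beyond (2iii).

**(15) Lemma.** *Let (3) hold, with $\mathcal G\subset\mathcal F_\sigma$ for a stopping time $\sigma<L$. Suppose $X\in\mathcal K$ and $X\succeq r+\varepsilon$, where $\varepsilon>0$ and $r\in\mathcal Q$ is bounded above by a constant. Then some $X'\in\mathcal K$ satisfies $q_{X'}\ge r$.*

*Proof.* Replacing $\rho_n$ by $\rho_n\vee\sigma$, assume $\mathcal G\subset\mathcal F_{\rho_1}$. Choose a constant $k>0$ with $r+\varepsilon\le k$. Let $V$ be a gains process witnessing $X\in\mathcal K$.

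*Step 1: stopping early.* Put $\xi=X\wedge k$, so that $\xi\succeq r+\varepsilon$. Let $\delta=\varepsilon/2$ and $a_n=\underline X\vee(-n)$. Then $P_{\mathcal G}(\xi\le a_n+\delta)>0$.

By (3i), $V_{\rho_j}\to X$. Conditional bounded convergence therefore provides $\mathcal G$-measurable integers $j_1<j_2<\cdots$ such that the stopping times $t_n=\rho_{j_n}$ satisfy
$$E_{\mathcal G}\big[(\xi-V_{t_n})^+1_{\{V_{t_n}\ge a_n\}}\big]\le2^{-n}\delta\,P_{\mathcal G}(\xi\le a_n+\delta).$$

Let $\tau$ be the first $t_n$ at which $V_{t_n}\ge a_n$. There is one, because $V_{t_n}\ge E_Q[X\mid\mathcal F_{t_n}]\ge\underline X$ and each path of $V$ is bounded. Thus $\tau<L$. For real $z$,
$$(z-2\delta-V_\tau)^+\le(z-2\delta-\xi)^++\sum_n1_{\{a_n<z-2\delta\}}1_{\{\tau=t_n\}}(\xi-V_{t_n})^+.$$
The conditional expectation of the sum is at most $\delta P_{\mathcal G}(\xi\le z-\delta)$. By (1), $V_\tau+2\delta\succeq\xi$. Hence $q:=q_{V_\tau}\succeq r$.

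*Step 2: a fast and favorable game.* Write $R=M+A$ for the canonical decomposition under $P$. Since $R$ is a continuous $Q$-local martingale, (3ii) implies $\langle M\rangle_L>\langle M\rangle_{\rho_n}$ for all $n$. Choose a subsequence $\rho'_n$ and positive constants $c_n$ with
$$P\big(c_n^2(\langle M\rangle_{\rho'_{n+1}}-\langle M\rangle_{\rho'_n})<1\big)\le2^{-n}.$$

Let $h$ be predictable, equal to $\pm c_n$ on $(\rho'_n,\rho'_{n+1}]$ and zero elsewhere, with its sign chosen so that $h\,dA\ge0$. On $[0,L)$ the process $N=\int h\,dR$ is the sum of $M'=\int h\,dM$ and a nondecreasing process. By Borel–Cantelli, $\langle M'\rangle_{L-}=\infty$. So after any stopping time less than $L$, the process $N$ leaves every bounded interval before $L$.

Let $\tau'<L$ be the time at which $\langle M'\rangle$ reaches $\langle M'\rangle_\tau+1$. By time change, $M'_{\tau'}-M'_\tau$ is standard normal and independent of $\mathcal F_\tau$. Use it to break ties in the conditional distribution function of $V_\tau$ (the distributional transform; see Rüschendorf, 2009). This gives an $\mathcal F_{\tau'}$-measurable $\vartheta$, uniform on $(0,1)$ given $\mathcal G$, with $V_\tau=q(\vartheta)$.

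*Step 3: choosing the stakes.* Fix $\omega$; the formulas that follow are jointly measurable. Put
$$S(p)=\int_0^p(q-r)^+,\qquad D(p)=\int_0^p(r-q)^+.$$
Then $S\ge D$ and $D(1)<\infty$. For $0<y<D(1)$, let $i(y)$ and $j(y)$ be the first points at which $S$ and $D$, respectively, equal $y$. Thus $i(y)\le j(y)$. Define
$$I=\{q>r,\ 0<S<D(1)\},\qquad J=\{q<r,\ 0<D<D(1)\}.$$

The map $S$ carries $(q-r)1_I\,dp$ to Lebesgue measure on $(0,D(1))$, and $i(S(p))=p$ a.e. on $I$. The same is true of $D$, $(r-q)1_J\,dp$, and $j$. Hence for almost every $y$,
$$\alpha(y):=r(i(y))<q(i(y))\le q(j(y))<r(j(y))=:\beta(y).$$
Assign to $p\in I$ the interval $(\alpha,\beta)$ at $y=S(p)$, and to $p\in J$ the interval at $y=D(p)$.

Let $f$ be bounded, Lipschitz, and nondecreasing. Let $\ell_p$ be the affine function agreeing with $f$ at the ends of the interval assigned to $p$, and let $\gamma(y)\ge0$ be its slope. Since $r(p)$ is one of those ends,
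$$\int_{I\cup J}\big[\ell_p(q(p))-f(r(p))\big]dp=\int_0^{D(1)}\gamma\,dy-\int_0^{D(1)}\gamma\,dy=0.\tag{16}$$
Outside $I\cup J$ one has $q\ge r$ a.e.

*Step 4: the bet.* Follow $V$ until $\tau$, and then hold cash until $\tau'$. If $\vartheta\notin I\cup J$, trade no more. Otherwise follow the increments of $N$ until wealth reaches an end of the interval $(\alpha,\beta)$ assigned to $\vartheta$. This happens before $L$, so the integrand against $R$ has bounded paths. Let $\Gamma$ be the gains process of this last stage, and set $X'=V_\tau+\Gamma_T$.

The process $\Gamma$ is a $Q$-local martingale and a $P$-local submartingale. It starts at $\tau'$ and is bounded by an $\mathcal F_{\tau'}$-measurable variable. Given $\mathcal F_{\tau'}$, its terminal value therefore has zero mean under $Q$ and nonnegative mean under $P$. Since $\beta\le k$,
$$E_Q[\,|\Gamma_T|\mid\mathcal F_{\tau'}]=2E_Q[\Gamma_T^+\mid\mathcal F_{\tau'}]\le2(k+|V_\tau|).$$
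The right side is $Q$-integrable. Hence $\Gamma$ is a $Q$-martingale and $X'\in\mathcal K$.

On $\{\vartheta\in I\cup J\}$ one has $f(X')=\ell_\vartheta(X')$, so $E[f(X')\mid\mathcal F_{\tau'}]\ge\ell_\vartheta(q(\vartheta))$. Now (16) gives $E_{\mathcal G}f(X')\ge\int_0^1f(r)\,dp$. A countable family of such $f$ determines first order dominance, so $q_{X'}\ge r$. ∎

**(17) Lemma.** *Under (2) and (C), the set $\mathcal K_U$ is convex, and $\bar U\le\sup_{\mathcal K}U$ on it.*

*Proof.* Since $\mathcal G=\mathcal F$, random variables are the elements of $\mathcal Q$ that are constant in $p$. If $X,X'\in\mathcal K_U$, then (2i) and (2iii) give $U((X\wedge X')+k)>-\infty$ for large $k$. Convexity follows from (2i).

Let $X\in\mathcal K_U$ and $X\succeq r+\varepsilon$, so that $\int(r-X)\,dp\le-\varepsilon$. The events
$$A_j=\Big\{\int_0^1\big((r-X)\vee-j\big)\,dp\le-\varepsilon/2\Big\}$$
increase to $\Omega$. Let $d_j=((r-X)\vee-j)\wedge j$ on $A_j$, and $d_j=-\varepsilon/2$ elsewhere. Then $X+d_j\ge r\wedge(X+n_j)$, where $n_j=j1_{A_j}-(\varepsilon/2)1_{A_j^c}$. By (2iii), $\liminf U(X+d_j)\ge U(r)$. It remains to bound $U(X+d_j)$ for fixed $j\ge\varepsilon$.

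Let $\nu$ be the kernel with quantile function $d_j$, and put $\nu_n=E[\nu\mid\mathcal F_{\rho_n}]$. This kernel is carried by $[-j,j]$ and has mean at most $-\varepsilon/2$. Apply Lemma (15) to the wealth $0$, with $\mathcal F_{\rho_n}$ in place of $\mathcal G$. It gives $G_n\in\mathcal K$ whose conditional law dominates $\nu_n$ in first order.

The same is true of $\Gamma_n=G_n\wedge j$, which takes values in $[-j,j]$. Along a subsequence, $\Gamma_n$ converges stably to a kernel $\nu'$.

For $A\in\bigcup_n\mathcal F_{\rho_n}$ and bounded continuous nondecreasing $f$, passage to the limit gives
$$E\Big[1_A\int f\,d\nu'\Big]\ge E\Big[1_A\int f\,d\nu\Big].$$
These events form an algebra generating $\mathcal F_{L-}=\mathcal F$. So the quantile function $d'$ of $\nu'$ satisfies $d'\ge d_j$. Finally,
$$U(X+d_j)\le U(X+d')\le\liminf U(X+\Gamma_n)\le\sup_{\mathcal K}U,$$
because $X+\Gamma_n\le X+G_n\in\mathcal K$. ∎

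## 5. The Case of Continuous Prices

When prices are continuous, Condition (3) is exactly what the rule requires. Define the time of the *last move* by
$$L=\inf\{t:\ Z\text{ is constant on }[t,T]\}.$$
In general it is not even a stopping time.

**(18) Theorem.** *Let $Z$ be continuous with $L>0$ a.s., and let $\mathcal G$ be trivial. The following are equivalent.*

*(a) $L$ is a predictable stopping time.*

*(b) For every $P\sim Q$ and every $U$ satisfying (2), each optimal wealth with finite $U$ has a multiplier.*

*Proof.* Let $R$ be the gain from holding, at each instant, one unit of the first security whose quadratic variation has the largest density with respect to $\sum_k\langle Z^k\rangle$. Then $R$ and $Z$ have the same intervals of constancy. So (a) implies (3), and (b) follows from Theorem (8).

Assume (b). The probability space is atomless: on an atom $R$ would follow one nonconstant path, which is impossible for a time changed Brownian motion.

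Fix $t_0\le T$, and put $A=\{L\le t_0\}$ and $M^{t_0}_t=Q(A\mid\mathcal F_t)$. The main task is to show that
$$M^{t_0}_{L-}=1\quad\text{a.s. on }A.\tag{19}$$

Suppose $Q(A)>0$ and fix $\varepsilon>0$. Let $X$ be the terminal value of $n(R_t-R_{t\wedge t_0})$, stopped on reaching $\pm1$. Then $X\in\mathcal C$ and $X=0$ on $A$. Take $n$ so large that $Q(A^c\cap\{|X|<1\})\le\varepsilon$.

Choose $P$ with $dP/dQ$ proportional to $g$, where $g=2$ on $\{X=1\}$, $g=1/2$ on $\{X=-1\}$, and $g=1$ elsewhere. Let $r$ be the quantile function of the law on $\{-1,1\}$ with mean $EX$.

*Step 1: some $X'\in\mathcal K$ has $q_{X'}\ge r-\varepsilon$.* Suppose not, and define
$$U(q)=\sup\{a:\ q\ge\theta(r-\varepsilon)+a\text{ for some }\theta\in[0,1]\}.$$
This functional is monotone, concave in $q$, and finite on constants. It exceeds $-\infty$ exactly when $q$ is bounded below. Since $r$ is bounded, (2iii) holds as well.

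If $U$ were positive somewhere on the cone $\mathcal K$, then either $\theta=0$, giving an arbitrage, or division by $\theta$ would contradict the supposition. So $X_0=0$ is optimal and $U(0)=0$. Let $\pi$ be a multiplier. Applied to constants, (7) gives $\pi(1)=1$.

Let $\xi$ have quantile function $r$ and take the value $1$ where $Y$ is smallest. For a suitable threshold $y$ one has $(Y-y)(\xi-X)\le0$. Since $E\xi=EX$, it follows that $E[Y\xi]\le E[YX]$. Also $\underline\xi=-1\le\underline X$. Hence
$$0\le U(\xi-\varepsilon)\le\pi(\xi)-\varepsilon\le\pi(X)-\varepsilon\le-\varepsilon,$$
a contradiction.

*Step 2: proof of (19).* Take $X'$ from Step 1, and choose a new $\xi$ with quantile function $r$ and $X'\ge\xi-\varepsilon$. Since $E_QX'\le0$, $E_QX=0$, and $E_Q[g(\xi-X)]=0$,
$$\varepsilon\ge E_Q\xi=E_Q[(1-g)(\xi-X)]\ge\tfrac12E_Q\big[|\xi-X|\,1_{\{|X|=1\}}\big]\ge0.$$
It follows also that $E_Q|X'-\xi|\le2\varepsilon$.

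Let $D$ be the difference of the gains processes of $X'$ and $X$. It is a continuous $Q$-supermartingale, constant after $L$. Since $|\xi-X|=1$ on $A$,
$$E_QD_T\ge-\varepsilon,\qquad E_Q\big|\,|D_T|-1_A\big|\le6\varepsilon.$$

The process $D_t-E_Q[D_T\mid\mathcal F_t]$ is a nonnegative supermartingale starting at most at $\varepsilon$. By the maximal inequalities, $\sup_t(|D_t|-M^{t_0}_t)^+\to0$ in $Q$-probability as $\varepsilon\to0$. But $|D_{L-}|=|D_T|\to1_A$ in $Q$-probability. This proves (19).

*Step 3: announcing $L$.* Let $\delta=T2^{-n}$. Define $\tau_n$ as the minimum, over $t_0\in\{\delta,2\delta,\dots,T\}$, of the stopping times
$$\inf\{t\ge(t_0-2\delta)^+:\ M_t^{t_0}>1-2^{-n}\}.$$
Applying (19) to the grid point with $t_0-\delta<L\le t_0$ gives $\tau_n<L$. By right continuity,
$$Q(L\le\tau_n+2\delta\mid\mathcal F_{\tau_n})\ge1-2^{-n}.$$
So $\tau_n\to L$ a.s., and the stopping times $\inf_{k\ge n}\tau_k$ announce $L$. ∎

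For instance, (b) holds in every continuous stochastic volatility model with positive volatility and an equivalent martingale measure. It fails for a geometric Brownian motion that is halted at an independent exponential time.

## 6. Example: Rank-Dependent Exponential Utility

Suppose (3) holds and $\mathcal F=\mathcal F_{L-}$. This covers any Lévy filtration in which one security is continuous with positive volatility. The investor receives a bounded income $\chi$ at time $T$, which need not be hedgeable.

Let $w$ be a continuous, strictly increasing map of $[0,1]$ onto itself with $w(2p)\le Cw(p)$ for $p\le1/2$. It may be inverse S-shaped. Total wealth $W=X+\chi$, with unconditional quantile function $\hat q_W$, is valued by
$$\mathcal J(W)=-\int_0^1e^{-\hat q_W(p)}dw(p)=-\int_0^\infty w\big(P(e^{-W}>t)\big)\,dt.$$

Take $\mathcal G=\mathcal F$ and $U(q)=\mathcal J(q+\chi)$, regarding $q$ as a random variable on $(0,1)\times\Omega$. Parts (2i) and (2iv) are clear. The set $\{\mathcal J>-\infty\}$ is stable under bounded perturbations and, by the bound on $w$, under minima. Dominated convergence in the second formula then gives (2iii) and the semicontinuity in (C). The bound also gives $w(p)\ge c'p^a$ for some $c',a>0$, so members of this set have integrable negative parts.

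For (2ii), first truncate $q$ and $r$ from above, keeping the strict inequalities. Put $h=\theta q+(1-\theta)r$. The law of $h+\chi$ dominates, in second order, the law with quantile function $\theta\hat q_{q+\chi}+(1-\theta)\hat q_{r+\chi}$. Both have finite means. By Strassen (1965), the first is carried to the second by a kernel whose mean at $x$ is at most $x$.

Apply this kernel to $h+\chi$ for each $\omega$ and subtract $\chi$. The resulting conditional quantile function $q'$ satisfies $h\succeq q'$ by Jensen's inequality. Concavity of $-e^{-x}$ gives the required bound on $U(q')$.

Theorem (8) therefore applies. Since $\underline X=X$, one may absorb $s$ into $Y$. Condition (7) is now a complete market problem, which can be solved by the envelope method of Xia and Zhou (2016) and Xu (2016), as follows.

Let $y(p)=\hat q_Y(1-p)$, define $\Phi$ by $\Phi(w(p))=\int_0^py$, and let $\hat\Phi$ be the least concave majorant of $\Phi$. Put
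$$\kappa=\int_0^1(\hat\Phi'\log\hat\Phi'-\hat\Phi')\,dz.$$
For $W$ bounded below,
$$\mathcal J(W)\le\kappa+\int\hat q_W\circ w^{-1}\,d\hat\Phi\le\kappa+\int_0^1\hat q_W\,y\,dp\le\kappa+E[YW].\tag{20}$$
The three inequalities come from pointwise maximization, from $\hat\Phi\ge\Phi$ with equality at both ends, and from the Hardy–Littlewood inequality.

Let $\vartheta$ be uniform with $Y=y(\vartheta)$. The two-sided truncations of $-\log\hat\Phi'(w(\vartheta))$ make the last two inequalities equalities, because $\hat\Phi'$ is constant on each interval where $\hat\Phi>\Phi$. Along these truncations, $\mathcal J(W)-E[YW]$ increases to $\kappa$.

Hence (7) forces $\kappa<\infty$, and (20) then extends by monotone convergence to all $W$ with $\mathcal J(W)>-\infty$. Condition (7) holds exactly when $X_0+\chi$ gives equality throughout (20).

Consequently, an attainable $X_0$ with finite $\mathcal J(X_0+\chi)$ is optimal if and only if
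$$X_0+\chi=-\log\hat\Phi'(w(\vartheta)),\qquad Y=y(\vartheta),\tag{21}$$
for some uniform $\vartheta$ and some integrable $Y\ge0$ whose price is finite at $X_0$ and satisfies (6). When $w(p)=p$, this reduces to the classical formula $X_0+\chi=-\log Y$.

## 7. Concluding Remarks

Theorem (8) characterizes an optimal wealth but does not assert that one exists. Its multiplier dominates the wealths in $\mathcal K_U$ and is not claimed to be bounded. Boundedness and orthogonality to all of $\mathcal C$ are recovered under the hypothesis of Corollary (14).

Theorem (18) settles which continuous markets support the rule for law-invariant objectives under all beliefs. When prices jump, Condition (3) is sufficient, and the exact condition remains to be found. The main unresolved case is a market in which every nonconstant portfolio can jump.
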